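\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\etal}{\textit{et al.}}

\begin{document}
\title{Variational Quantum Models on the Boolean Cube Attain the Counting Bound on Qubits and Ensemble Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low-degree functions of binary variables are a basic hypothesis class for learning from categorical data. Herman \etal\ showed that all functions of degree at most $d$ on $n$ bits can be expressed by one variational linear quantum model with $n$ qubits, by an ensemble of $\binom nd$ models with $d$ qubits, or, when $d\le\lceil n/3\rceil$, by $n!$ models with $\lceil n/3\rceil$ qubits. Here we determine the optimal numbers over all unitary embeddings. Let $N=\sum_{j\le d}\binom nj$. For every even $d\ge40$ and every $n\ge d$, exactly $\lceil\log_4N\rceil$ qubits are necessary and sufficient for a single model. For $m\ge C\log^2n$, the smallest ensemble of $m$-qubit models has exactly $\lceil(N-1)/(4^m-1)\rceil$ members, provided that $d$ is even or this number exceeds $4n^2$. At $d=m=\lceil n/3\rceil$ the optimum is $\Theta(n^{-1/2}(27/16)^{n/3})$. A further embedding comes within a factor of two of the optimal ensemble size for every $m$ and both parities, once $d\ge3\log_2(n+1)+15$. Some restriction on $d$ is necessary, since the counting bound is not attained in degree one.
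\end{abstract}

\begin{IEEEkeywords}
quantum machine learning, expressivity, Boolean cube, quantum embeddings, sums of squares
\end{IEEEkeywords}

\section{Introduction}
Once its categorical features are written in binary, a regression problem asks for a real-valued function on the Boolean cube $\B^n=\{0,1\}^n$. If the features interact at most $d$ at a time, this function has degree at most $d$. A \emph{variational linear quantum model} fits it by loading the input into a pure state with a fixed unitary embedding and then measuring a trainable observable. An \emph{ensemble} adds the outputs of several such models. We ask how many qubits, and how many models, are needed to express every function of degree at most $d$.

Schuld \etal~\cite{schuld} described the expressivity of quantum models through their Fourier spectra, and Herman \etal~\cite{herman} applied this approach to the cube. They proved that a phase embedding on $n$ qubits expresses every function, and that $\binom nd$ such models on $d$ qubits express every function of degree at most $d$. For the quantum random access code (QRAC) embedding of Yano \etal~\cite{yano}, they proved that $n!$ models on $\lceil n/3\rceil$ qubits reach degree $\lceil n/3\rceil$, and they asked about smaller ensembles. We know of no later improvement of these ensemble bounds. For a single model there are two folklore savings. Products of tetrahedral qubit states express all functions with $\lceil n/2\rceil$ qubits. A state whose amplitudes are the parities of degree at most $\lceil d/2\rceil$ expresses degree $d$, which takes about $0.65n$ qubits at $d=n/3$.

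Lower bounds come from counting dimensions, as in Jerbi \etal~\cite{jerbi}: besides the constant, an $m$-qubit model supplies at most $4^m-1$ independent functions. The same count governs QRACs with unbounded error \cite{hayashi,iwama}. Mixed states attain it easily, because one can write the desired functions into a short Bloch vector \cite{iwama}. A unitary embedding, however, produces pure states, which have only $2^{m+1}-2$ real parameters. Pure-state QRACs on two qubits were explored numerically in \cite{liabotro}. Purity can be costly: in degree one it nearly doubles the number of qubits (Appendix~\ref{app:one}). We show that in a wide range of degrees it costs nothing.

Our method comes from the study of generic polynomials. We bound the dimension of an incidence variety rank by rank, as Hochster and Laksov \cite{hl} and, recently, Boij \etal~\cite{bdl} did for ideals. Boij and Conca \cite{bc} discuss when the pairwise products of generic forms span as much as counting allows, including an example where they do not. Scheiderer \cite{scheiderer} treats a related question for sums of squares representing a generic binary form. Our amplitudes cannot be generic, since their squared moduli must add up to one at all $2^n$ inputs. The main work is to impose this constraint without losing a single dimension.

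\subsection{Main Results}
Let $N=\sum_{j\le d}\binom nj$ and $K_0=\lceil(N-1)/(4^m-1)\rceil$. Our contributions are the following.
\begin{enumerate}
\item For even $d\ge40$, the least number of qubits of a single model expressing all functions of degree at most $d$ is exactly $\lceil\log_4N\rceil$ (Theorem~\ref{thm:single}). For example, when $n$ is large, one model on $\lceil n/3\rceil$ qubits expresses every function of degree at most $0.17n$.
\item For $m\ge C\log^2n$, the least size of an ensemble of $m$-qubit models is exactly $K_0$ if $d$ is even or $K_0>4n^2$ (Theorem~\ref{thm:ensemble}). At $d=m=\lceil n/3\rceil$ this is about $1.191^n$. The bounds of \cite{herman} are about $1.890^n$ for the phase embedding and $n!$ for the QRAC embedding.
\item For every $m$, an ensemble of size $11K_0$ suffices if $d$ is even, and one of size $2K_0$ suffices if $d\ge3\log_2(n+1)+15$ (Theorem~\ref{thm:block}).
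\end{enumerate}
As in \cite{herman}, the embeddings are fixed before the target function is chosen, and arbitrary observables are allowed. Our embeddings are obtained by an existence argument and need not be product states. We make no claim about the norms of the observables or about trainability.

\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes notation and collects the algebraic tools. Section~\ref{sec:embed} presents three embeddings, one for each theorem, and Section~\ref{sec:concl} lists what remains open. The appendices contain binomial estimates, a comparison with QRAC ensembles, and the degree-one lower bound.

\section{Preliminaries}\label{sec:prelim}
\subsection{Fourier Analysis on the Boolean Cube}
For $S\subseteq[n]$ let $\chi_S(\bm b)=\prod_{i\in S}(-1)^{b_i}$. These parities form a basis of the functions on $\B^n$, and $\chi_A\chi_B=\chi_{A\triangle B}$. The real functions of degree at most $d$ form the space
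\[
\G_{n,d}:=\spn_{\mathbb R}\{\chi_S:|S|\le d\},\qquad \dim\G_{n,d}=N(n,d):=\sum_{j\le d}\binom nj .
\]
We write $N=N(n,d)$, and in the theorems $1\le d\le n$. For all integers $a,e\ge0$,
\begin{equation}\label{eq:growth}
N(a+1,e)\le2N(a,e),\quad N(a,e+1)\le(a+1)N(a,e),\quad N(a+1,e+1)\le(a+2)N(a,e).
\end{equation}
The complexification of a real function space $E$ is denoted $E_\C$.

\subsection{Variational Quantum Machine Learning}
An $m$-qubit embedding assigns to each input a unit vector $\psi(\bm b)=\bm U(\bm b)|0_m\rangle\in\C^D$, where $D=2^m$. Any classical preprocessing is absorbed into $\bm U$. With $\rho(\bm b)=\psi(\bm b)\psi(\bm b)^\dagger$, the model outputs $\Tr[\bm O\rho(\bm b)]$. Universal trainable gates followed by an arbitrary diagonal observable realize every Hermitian $\bm O$.

Embeddings $\rho_1,\dots,\rho_K$ \emph{express} $\G_{n,d}$ if for every $g\in\G_{n,d}$ there are observables $\bm O_\alpha$ with
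\[
\sum_{\alpha=1}^K\Tr[\bm O_\alpha\rho_\alpha(\bm b)]=g(\bm b)\qquad\text{for all }\bm b\in\B^n.
\]
By taking real parts, this holds exactly when the complex span of the entries $\psi^\alpha_i\overline{\psi^\alpha_j}$ contains $\G_{n,d}$. Let $K(n,d,m)$ be the least such $K$, and let $q(n,d)$ be the least $m$ with $K(n,d,m)=1$. The entries of each $\rho_\alpha$ span at most $4^m$ dimensions, and this span contains $\Tr\rho_\alpha=1$. Hence $N\le1+K(4^m-1)$, which gives the \emph{counting bound}
\begin{equation}\label{eq:count}
K(n,d,m)\ge K_0:=\Big\lceil\frac{N-1}{4^m-1}\Big\rceil,\qquad q(n,d)\ge\lceil\log_4N\rceil .
\end{equation}

\subsection{Dimensions of Varieties}
We use standard facts on dimensions of images and fibers of complex constructible sets \cite{harris}. We also use that the real points of a complex variety of dimension $e$ have real dimension at most $e$ \cite{bcr}. The following formula is due to Kopparty, Moshkovitz and Zuiddam.

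\begin{lemma}[{\cite[Theorems 3.1 and 3.2]{kmz}}]\label{lem:kmz}
Let $V,W,Z$ be finite-dimensional complex vector spaces, and let $z\mapsto L_z$ be a linear map from $Z$ to the bilinear forms on $V\times W$. Then
\[
\codim\{(v,w):L_z(v,w)=0\ \ \forall z\in Z\}=\min_R\big(R+\codim\{z:\rank L_z=R\}\big),
\]
where $R$ runs over the ranks that occur.
\end{lemma}

The $a\times a$ matrices of rank $t$ have codimension $(a-t)^2$. When applying the lemma we will use
\begin{equation}\label{eq:quad}
(a-t)^2+xt\ge\min\{a^2,ax/2\}\qquad(a,t,x\ge0).
\end{equation}
Indeed, the left side is at least $a^2$ if $x\ge2a$, and at least $ax-x^2/4\ge ax/2$ otherwise.

\section{Optimal Embeddings for the Boolean Cube}\label{sec:embed}
We build the amplitudes from functions of degree about $d/2$. Their products fail to span exactly when some nonzero linear functional annihilates all of them. To a functional $\varphi$ on $(\G_{n,d})_\C$ we attach the bilinear form
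\[
H_\varphi(f,g):=\varphi(fg),\qquad f\in(\G_{n,\lfloor d/2\rfloor})_\C,\quad g\in(\G_{n,\lceil d/2\rceil})_\C,
\]
which vanishes only if $\varphi=0$. A form of low rank imposes few conditions on the amplitudes, so we first show that such forms are rare. Define
\begin{equation}\label{eq:kappa}
\kappa(n,d):=\max_{i\le\lfloor d/2\rfloor}\sum_{\substack{j\le d\\ \lfloor j/2\rfloor=i}}\frac{\binom nj}{\binom ni}
\;+\;\max_{i\le\lceil d/2\rceil}\sum_{\substack{j\le d\\ \lceil j/2\rceil=i}}\frac{\binom nj}{\binom ni}.
\end{equation}

\begin{lemma}\label{lem:lowrank}
For every $r\ge0$, the set $\{\varphi:\rank H_\varphi=r\}$ has dimension at most $\kappa(n,d)\,r$.
\end{lemma}
\begin{proof}
Fix $\varphi$ in this set. The left and right kernels $V,V'$ of $H_\varphi$ both have codimension $r$. A tangent vector at $H_\varphi$ to the matrices of rank $r$ vanishes on $V\times V'$. Hence every tangent vector to our set at $\varphi$ annihilates $VV'$, the span of all products. It suffices to show that $VV'$ has codimension at most $\kappa(n,d)r$ in $(\G_{n,d})_\C$.

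We pass to leading terms, as in \cite[Proposition 2.2]{bc}. Order sets by the weight $\omega(S)=\sum_{i\in S}2^i$. The \emph{leading set} of a nonzero function is the heaviest set in its Fourier support. In a subspace of codimension $c$ of $(\G_{n,e})_\C$, exactly $c$ sets of size at most $e$ fail to occur as leading sets. Call these sets \emph{missing}. If $f$ and $g$ have disjoint leading sets $A$ and $B$, then $fg$ has leading set $A\cup B$, because $\omega(A'\triangle B')\le\omega(A')+\omega(B')$ for all $A',B'$.

Split each set $S$ of size $j\le d$ uniformly at random into a part $A_S$ of size $\lfloor j/2\rfloor$ and a part $B_S$ of size $\lceil j/2\rceil$. If $S$ is missing from $VV'$, then in every split $A_S$ is missing from $V$ or $B_S$ is missing from $V'$. Therefore
\[
\codim VV'\le\sum_{A\text{ missing from }V}\ \sum_{|S|\le d}\Pr[A_S=A]\;+\sum_{B\text{ missing from }V'}\ \sum_{|S|\le d}\Pr[B_S=B].
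\]
Each outer sum has $r$ terms. By symmetry, the inner sums are the sums in \eqref{eq:kappa} with $i=|A|$ and $i=|B|$, respectively.
\end{proof}

The next lemma, proved in Appendix~\ref{app:binom}, shows that $\kappa(n,d)$ is usually much smaller than $\sqrt N$. Put $\Lambda(n,k):=\sum_{i\le k}\binom ni4^{-i}$.

\begin{lemma}\label{lem:est}
Let $1\le d\le n$ and $k=\lceil d/2\rceil$. Then
\[
\kappa(n,d)\le6\sqrt k\,\Lambda(n,k),\qquad \Lambda(n,k)^2\le(25/32)^d\,N(n,2k).
\]
\end{lemma}

\subsection{Polynomial Embedding}
In this subsection the amplitudes $v_1,\dots,v_D$ are low-degree functions satisfying $\sum_i|v_i|^2=1$ identically. This identity cannot be arranged afterwards, since dividing by the norm would change the span of the products. We therefore count dimensions inside the variety that it defines.

Let $E$ be a space of real functions on $\B^n$, and let $F$ be the span of their pairwise products. For a functional $\varphi$ on $F_\C$, let $H_\varphi(f,g)=\varphi(fg)$ on $E_\C\times E_\C$. We call $E$ \emph{$D$-admissible with constant $\kappa\ge0$} if the following hold.
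\begin{itemize}
\item[(A1)] $D\ge5\kappa+4$, and $\dim\{\varphi:\rank H_\varphi=r\}\le\kappa r$ for every $r$.
\item[(A2)] There are $f_1,\dots,f_{2D}\in E$ with $\sum_lf_l^2=1$ and $\sum_lf_lE=F$.
\end{itemize}
Set $\Delta:=2D\dim E-\dim F$. We treat the conjugate amplitudes as independent variables $w_i$ and define
\[
X_\varphi:=\Big\{(v,w)\in E_\C^D\times E_\C^D:\ \sum_iv_iw_i=1,\ \ \varphi(v_iw_j)=0\text{ for all }i,j\Big\}.
\]

\begin{lemma}\label{lem:fiber}
If (A1) holds and $\rank H_\varphi=r$, then $\dim X_\varphi\le\Delta-\min\{D^2-1,\kappa r\}$.
\end{lemma}
\begin{proof}
Let $X^0$ be the cone defined by the same equations with $1$ replaced by $0$. The points at infinity of the projective closure of $X_\varphi$ lie in the projectivization of $X^0$, so $\dim X_\varphi\le\dim X^0$. The equations of $X^0$ are bilinear, and we apply Lemma~\ref{lem:kmz} to them.

If $r=0$, the equations are the forms $I_D\otimes H_\eta$ with $\eta\in F_\C^*$. Such a form has rank $D\sigma$ on a set of dimension at most $\kappa\sigma\le D\sigma$. Thus $\codim X^0\ge\dim F$, as claimed.

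Now let $r\ge1$. The equations are the forms
\[
L_{\eta,c}=I_D\otimes H_\eta-c\otimes H_\varphi,\qquad(\eta,c)\in F_\C^*\oplus\C^{D\times D}.
\]
Suppose $L_{\eta,c}$ has rank $R$. Choose $\lambda\in\C$ minimizing $\sigma:=\rank H_{\eta-\lambda\varphi}$, and put $t:=\rank(c-\lambda I_D)$. Triangularizing $c$ makes $L_{\eta,c}$ block triangular with diagonal blocks $H_{\eta-\lambda_i\varphi}$, where the $\lambda_i$ are the eigenvalues of $c$. Hence $D\sigma\le R$. The identity
\[
(c-\lambda I_D)\otimes H_\varphi=I_D\otimes H_{\eta-\lambda\varphi}-L_{\eta,c}
\]
then gives $tr\le D\sigma+R\le2R$. Together these yield
\[
R-\kappa\sigma\ge(1-\kappa/D)R\ge xt,\qquad x:=(1-\kappa/D)\,r/2 .
\]
The pairs $(\eta,c)$ with given $\sigma$ and $t$ are parametrized by $\lambda$, $\eta-\lambda\varphi$ and $c-\lambda I_D$. By (A1) they lie in a set of codimension at least $\dim F-\kappa\sigma+(D-t)^2-1$. Lemma~\ref{lem:kmz} and \eqref{eq:quad} now give
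\[
\codim X^0\ge\dim F-1+\min_t\big((D-t)^2+xt\big)\ge\dim F-1+\min\{D^2,(D-\kappa)r/4\}.
\]
Finally, $(D-\kappa)r/4\ge(\kappa+1)r\ge\kappa r+1$.
\end{proof}

The following criterion says that each admissible space can be made responsible for any $D^2-1$ of the parities that its products contain.

\begin{proposition}\label{prop:main}
Partition the nonempty subsets of $[n]$ of size at most $d$ into groups $G_1,\dots,G_K$, each with at most $D^2-1$ members. Suppose that for every $\alpha$ there is a $D$-admissible space $E_\alpha$ whose product space $F_\alpha$ satisfies
\[
\{\chi_S:S\in G_\alpha\}\subseteq F_\alpha\subseteq\G_{n,d}.
\]
Then there are $K$ embeddings into $\C^D$ that express $\G_{n,d}$, the $\alpha$-th having its amplitudes in $(E_\alpha)_\C$.
\end{proposition}
\begin{proof}
Let $\kappa_\alpha$ and $\Delta_\alpha$ be the quantities attached to $E_\alpha$. Consider tuples $(v^\alpha,w^\alpha)_{\alpha\le K}$ with $\sum_iv^\alpha_iw^\alpha_i=1$ for every $\alpha$. Call a tuple \emph{bad} if the products $v^\alpha_iw^\alpha_j$ do not span $(\G_{n,d})_\C$. The products of a bad tuple are annihilated by a nonzero functional $\varphi$ on $(\G_{n,d})_\C$, and necessarily $\varphi(1)=0$.

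Stratify the nonzero functionals with $\varphi(1)=0$ by the ranks $r_\alpha$ of the forms $H_{\varphi|F_\alpha}$. Fix a stratum and put $\delta_\alpha=\min\{D^2-1,\kappa_\alpha r_\alpha\}$. The vector $(\varphi(\chi_S))_{S\in G_\alpha}$ has at most $D^2-1$ entries and is a linear image of $\varphi|F_\alpha$. It therefore ranges over a set of dimension at most $\delta_\alpha$. These $K$ vectors determine $\varphi$, so the projectivized stratum has dimension at most $\sum_\alpha\delta_\alpha-1$. By Lemma~\ref{lem:fiber}, the tuples annihilated by one $\varphi$ in the stratum have dimension at most $\sum_\alpha(\Delta_\alpha-\delta_\alpha)$. Hence all bad tuples lie in a complex variety of dimension at most $\sum_\alpha\Delta_\alpha-1$.

The tuples with $w^\alpha=\overline{v^\alpha}$ are the real points in the coordinates $(v+w)/2$ and $(v-w)/(2\mathrm i)$. By (A2), the map $v\mapsto\sum_j|v_j|^2$ from $(E_\alpha)_\C^D$ to $F_\alpha$ takes the value $1$ and has surjective differential at $v_j=f_{2j-1}+\mathrm if_{2j}$. Near this point its fiber is a real manifold of dimension $\Delta_\alpha$. The product of these manifolds has dimension $\sum_\alpha\Delta_\alpha$, so it contains a tuple that is not bad. The states $\psi^\alpha(\bm b)=v^\alpha(\bm b)$ of that tuple are the required embeddings.
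\end{proof}

It remains to supply (A2). Let $\tau(n,k)$ be the least number of functions $f_l\in\G_{n,k}$ with $\sum_lf_l^2=1$ and $\sum_lf_l\,\G_{n,k}=\G_{n,2k}$. After padding with zeros, (A2) holds for $\G_{n,k}$ whenever $2D\ge\tau(n,k)$. The first bound below uses the standard rank reduction for sums of squares \cite{clr,pataki}. Pairing real squares into Hermitian ones, as we did above, is also standard \cite{cpsv}.

\begin{lemma}\label{lem:sos}
For $2\le2k\le n$,
\[
\tau(n,k)\le\sqrt{2N(n,2k)}+\lceil\kappa(n,2k)\rceil\qquad\text{and}\qquad\tau(n,k)\le8n\sqrt k\,\Lambda(n,k).
\]
\end{lemma}
\begin{proof}
Let $E=\G_{n,k}$ and $a=\lceil\kappa(n,2k)\rceil$. If $H_\varphi$ has rank $r\ge1$, the $a$-tuples in its kernel have codimension $ar$ in $E_\C^a$. By Lemma~\ref{lem:lowrank}, such $\varphi$ form a projective set of dimension less than $ar$. Hence generic $f_1,\dots,f_a\in E$ satisfy $\sum_lf_lE=\G_{n,2k}$.

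Let $\bm\chi$ be the vector of the $M=N(n,k)$ parities in $E$, so that $\bm\chi^T\bm\chi=M$, and write $f_l=c_l^T\bm\chi$. After scaling the $f_l$ down, the matrix $I/M-\sum_lc_lc_l^T$ is positive semidefinite. Thus $1-\sum_lf_l^2=g_1^2+\dots+g_p^2$ with $g_i\in E$. Take $p$ minimal. If $p(p+1)/2>N(n,2k)$, then $\sum_{i,j}A_{ij}g_ig_j=0$ for a nonzero real symmetric matrix $A$, which we may scale to have largest eigenvalue $1$. Factoring $I-A$ gives a shorter sum of squares, a contradiction. So $p\le\sqrt{2N(n,2k)}$, and the $f_l$ together with the $g_i$ prove the first bound.

For the second bound, take each $j\le2k$, put $i=\lfloor j/2\rfloor$, and draw $\lceil n\binom ni/\binom ji\rceil$ independent uniform $i$-subsets of $[n]$. A given $j$-set contains none of them with probability at most $\exp(-n)<2^{-n}$. Hence there is a family $T$ such that every $S$ with $|S|\le2k$ contains some $A\in T$ of size $\lfloor|S|/2\rfloor$. Since $\binom ji\ge\binom{2i}i\ge4^i/(2\sqrt k)$, and rounding up at most doubles each count, $|T|\le8n\sqrt k\,\Lambda(n,k)$. The functions $\chi_A/\sqrt{|T|}$ for $A\in T$ have both required properties, because $\chi_S=\chi_A\chi_{S\setminus A}$.
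\end{proof}

\begin{theorem}\label{thm:single}
Let $d\ge40$ be even and $n\ge d$. For every integer $D\ge\sqrt N$ there is a pure-state embedding $\rho$ of $\B^n$ into $\C^D$ such that the functions $\bm b\mapsto\Tr[\bm O\rho(\bm b)]$ are exactly the elements of $\G_{n,d}$. In particular,
\[
q(n,d)=\Big\lceil\log_4\sum_{j\le d}\binom nj\Big\rceil .
\]
The same holds for every even $d\ge10$ when $n$ is sufficiently large.
\end{theorem}
\begin{proof}
Write $d=2k$ and $\kappa=\kappa(n,d)$. We first check that $5\kappa+4\le\sqrt N$. By Lemma~\ref{lem:est} and $N\ge4^k$,
\[
(5\kappa+4)/\sqrt N\le30\sqrt k\,(25/32)^k+2^{2-k}.
\]
The right side is below $0.97$ at $k=20$ and decreases thereafter. For fixed $k\ge5$ and $n\to\infty$, put $M=n^k/k!$ and $L=\binom{2k}k\ge252$. The two maxima in \eqref{eq:kappa} are asymptotic to $2M/L$ and $M/L$, while $N\sim M^2/L$. Thus $5\kappa/\sqrt N\to15/\sqrt L<1$.

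By Lemma~\ref{lem:lowrank}, the space $\G_{n,k}$ satisfies (A1). It satisfies (A2) by Lemma~\ref{lem:sos}, since $\sqrt{2N}+\kappa+1\le2\sqrt N\le2D$. Apply Proposition~\ref{prop:main} with a single group, of size $N-1\le D^2-1$. The amplitudes have degree at most $k$, so the model expresses nothing outside $\G_{n,d}$. The matching lower bound is \eqref{eq:count}.
\end{proof}

\subsection{Localized Embedding}
When $D$ is far below $\sqrt N$, the space $\G_{n,d/2}$ need not be admissible. We then give each model a smaller amplitude space, adapted to its own group of parities. Put $Q=D^2-1$. A group $G$ of subsets of $[n]$ is \emph{confined} if there are disjoint $U,Y\subseteq[n]$ and an even integer $e\ge0$ such that
\begin{equation}\label{eq:confined}
|U|+e\le d,\qquad N(|Y|,e)\le8n^3Q,\qquad S\subseteq U\cup Y\ \text{ and }\ |S\cap Y|\le e\quad\text{for all }S\in G.
\end{equation}

\begin{lemma}\label{lem:confined}
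There is an absolute constant $C$ with the following property. If $n\ge2$, $m\ge C(\log_2n)^2$ and $G$ is confined, then some $D$-admissible space has a product space $F$ with $\{\chi_S:S\in G\}\subseteq F\subseteq\G_{n,d}$.
\end{lemma}
\begin{proof}
If $e>|Y|$, replace $(U,Y,e)$ by $(U\cup Y,\varnothing,0)$. We may therefore assume $e=2k\le|Y|$. Let
\[
E=\spn_{\mathbb R}\{\chi_S:S\subseteq U\cup Y,\ |S\cap Y|\le k\}.
\]
Then $F$ has the same description with $e$ in place of $k$, so both inclusions hold.

The indicators of the $2^{|U|}$ assignments to the bits in $U$ split $E$ into copies of $\G_{|Y|,k}$ and $F$ into copies of $\G_{|Y|,e}$. Each $H_\varphi$ is the direct sum of the forms on these copies. Ranks and dimensions add, so the bound of Lemma~\ref{lem:lowrank} holds for $E$ with constant $\kappa(|Y|,e)$. Moreover, functions satisfying (A2) for $\G_{|Y|,k}$ satisfy it for $E$.

If $k=0$, we can take constant $1$ and $f_1=1$, so $D\ge9$ suffices. If $k\ge1$, Lemmas~\ref{lem:est} and~\ref{lem:sos} show that $E$ is admissible as soon as $34n^2\Lambda(|Y|,k)\le D$. By the definition of $\Lambda$, Lemma~\ref{lem:est} and \eqref{eq:confined},
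\[
\Lambda(|Y|,k)\le\min\big\{(n+1)^k,\ (25/32)^k\sqrt{8n^3}\,D\big\}.
\]
The second bound suffices when $k\ge k_1:=\log(34n^2\sqrt{8n^3})/\log(32/25)$. For $k<k_1$ the first bound suffices, because $34n^2(n+1)^{k_1}=2^{O(\log^2n)}$.
\end{proof}

To meet the counting bound we need a partition into exactly $K_0$ confined groups. We obtain it from the binary reflected Gray code. Let $\Gamma_0=(\varnothing)$. Let $\Gamma_i$ be the list $\Gamma_{i-1}$, followed by its reversal with $i$ added to each set. From $\Gamma_n$ delete the empty set and all sets of size greater than $d$, and call the remaining list $\Gamma$. It has $N-1$ members. For each $i$, those contained in $[i]$ form an initial segment.

\begin{lemma}\label{lem:gray}
Let $G$ consist of between $1$ and $Q$ consecutive members of $\Gamma$. There are disjoint $U,Y\subseteq[n]$ with $U\subseteq S\subseteq U\cup Y$ for all $S\in G$ and $N(|Y|,d-|U|)\le4n^2Q$. Moreover, either $U\ne\varnothing$ or $G$ lies among the first $4n^2Q$ members of $\Gamma$.
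\end{lemma}
\begin{proof}
If $G=\{S\}$, take $U=S$ and $Y=\varnothing$. Otherwise let $i$ be the largest coordinate on which members of $G$ disagree, and let $P$ be their common part above $i$. The sets with $S\setminus[i]=P$ form a block of $\Gamma_n$, ordered as $\Gamma_i$ or its reversal, and $G$ has members in both halves of this block. Reading either half from the middle outwards, the intersections $S\cap[i-1]$ run through the reversal of $\Gamma_{i-1}$.

Let $\mathcal R_t$ consist of the first $2^t$ sets of that reversal. Then
\[
\mathcal R_t=\{A\cup\{i-1\}:A\subseteq[t]\}\quad(0\le t\le i-2),\qquad \mathcal R_{i-1}=\{A:A\subseteq[i-1]\}.
\]
Take the least $t$ such that $S\cap[i-1]\in\mathcal R_t$ for all $S\in G$. If $t\le i-2$, put $U=P\cup\{i-1\}$ and $Y=[t]\cup\{i\}$. If $t=i-1$, put $U=P$ and $Y=[i]$. In both cases the inclusions hold and $|Y|=t+1$. Let $e=d-|U|$.

If $t=0$ or $e\le1$, then $N(|Y|,e)\le n+1$. Otherwise, by minimality of $t$, the group $G$ extends past the first $2^{t-1}$ positions on one side of the middle. These positions hold the sets $P\cup P'\cup\{i-1\}\cup A$, where $A\subseteq[t-1]$ and $P'\subseteq\{i\}$ is fixed. Those with $|A|\le e-2$ belong to $\Gamma$, and hence to $G$. So $N(t-1,e-2)\le Q$, and \eqref{eq:growth} gives $N(t+1,e)\le4n^2Q$.

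Finally, $U=\varnothing$ forces $Y=[i]$ and $e=d$. Then $G$ lies in an initial segment of length $N(i,d)-1<4n^2Q$.
\end{proof}

\begin{theorem}\label{thm:ensemble}
There is an absolute constant $C$ such that the following holds for $n\ge2$, $1\le d\le n$ and $m\ge C(\log_2n)^2$. If $d$ is even, or if $K_0>4n^2$, then
\[
K(n,d,m)=K_0=\bigg\lceil\frac{1}{4^m-1}\sum_{j=1}^d\binom nj\bigg\rceil .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:count}, Proposition~\ref{prop:main} and Lemma~\ref{lem:confined}, it suffices to partition $\Gamma$ into $K_0$ confined groups of size at most $Q$. Cut $\Gamma$ into $K_0$ consecutive groups, all of size $Q$ except possibly the last. For each group take $U,Y$ from Lemma~\ref{lem:gray} and put $e=d-|U|$.

If $e$ is even, the group is confined. If $e$ is odd and $U\ne\varnothing$, move one element from $U$ to $Y$ and increase $e$ by one. By \eqref{eq:growth} this multiplies $N(|Y|,e)$ by at most $n+1\le2n$, so the group is again confined. For even $d$ there is no other case.

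Let $d$ be odd and $K_0>J:=4n^2$. All groups after the first $J$ have $U\ne\varnothing$ and are confined. We repartition the union $\Sigma$ of the first $J$ groups, which has $JQ$ members. Let $s$ be the largest coordinate occurring in $\Sigma$. Then $\Sigma$ contains every member of $\Gamma$ inside $[s-1]$, and at least one more. Hence
\[
N(s-1,d)\le JQ\le N(s,d)\le2n\,N(s-1,d-1).
\]
It follows that at least $N(s-1,d-1)-1\ge2nQ-1\ge nQ$ members of $\Sigma$ have size less than $d$. So at most $(J-n)Q$ members have size $d$.

Sort the members of size $d$ into at most $n$ classes by their largest element, and cut each class into as few pieces of size at most $Q$ as possible. This gives at most $(J-n)+n=J$ pieces. Add empty pieces to make $J$, and fill every piece to size $Q$ with the smaller members of $\Sigma$. In each new group, all sets of size $d$ contain a common element $u\in[s]$. The group is therefore confined, with $U=\{u\}$, $Y=[s]\setminus\{u\}$ and $e=d-1$.
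\end{proof}

For large $n$, the theorem applies to both parities of $d$ throughout the range $C(\log_2n)^2\le d=m\le\lceil n/3\rceil$. There it gives $K(n,d,d)=\Theta\big(\binom nd4^{-d}\big)$, compared with $\binom nd$ in \cite[Theorem 2]{herman}. At the parameters of \cite[Theorem 5]{herman}, Stirling's formula gives
\begin{equation}\label{eq:third}
K\big(n,\lceil n/3\rceil,\lceil n/3\rceil\big)=\Theta\big(n^{-1/2}(27/16)^{n/3}\big).
\end{equation}
Appendix~\ref{app:qrac} shows that every ensemble of permuted QRAC models expressing the same class is exponentially larger.

\subsection{Two-Block Embedding}
Our last embedding works for all $n$, $d$ and $m$. It uses only the two off-diagonal blocks of the density matrix. This loses a factor of two, but it makes normalization free and lets the two halves of the state have different degrees.

\begin{theorem}\label{thm:block}
For all $1\le d\le n$ and $m\ge1$,
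\[
K(n,d,m)\le\Big\lceil\max\Big\{\frac{2N}{4^m},\ \frac{2\kappa(n,d)}{2^m}\Big\}\Big\rceil .
\]
In particular:
\begin{enumerate}
\item if $d$ is even, then $K(n,d,m)\le11K_0$ and $q(n,d)\le\lceil\log_4N\rceil+4$;
\item if $d\ge3\log_2(n+1)+15$, or if $d\ge40$ is even, then $K(n,d,m)\le2K_0$ and $q(n,d)\le\lceil\log_4N+\frac12\rceil$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\kappa=\kappa(n,d)$ and $a=2^{m-1}$, and let $K$ be the stated ceiling. Put $V=(\G_{n,\lfloor d/2\rfloor})_\C^a$ and $W=(\G_{n,\lceil d/2\rceil})_\C^a$. Suppose $H_\varphi$ has rank $r\ge1$. Apply Lemma~\ref{lem:kmz} to the forms $c\otimes H_\varphi$ with $c\in\C^{a\times a}$. By \eqref{eq:quad}, the pairs $(v,w)\in V\times W$ with all $\varphi(v_iw_j)=0$ have codimension
\[
\min_t\big((a-t)^2+rt\big)\ge\min\{a^2,ar/2\}.
\]
For $2K$ independent pairs the codimension is at least $\min\{2Ka^2,Kar\}\ge\min\{N,\kappa r\}$. By Lemma~\ref{lem:lowrank}, this exceeds the projective dimension of the set of such $\varphi$. Hence the products from $2K$ generic pairs span $(\G_{n,d})_\C$.

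Lists of the form $(v^\alpha,\overline{w^\alpha}),(\overline{v^\alpha},w^\alpha)$ for $\alpha\le K$ are Zariski dense among all lists of $2K$ pairs. Choose one whose products span and for which $v^\alpha(\bm b)\ne0$ for all $\alpha$ and $\bm b$. Scale it so that $2\|v^\alpha(\bm b)\|\|w^\alpha(\bm b)\|<1$ everywhere. By the intermediate value theorem there are numbers $\lambda_\alpha(\bm b)>0$ for which
\[
\psi^\alpha(\bm b):=\big(\lambda_\alpha(\bm b)\,v^\alpha(\bm b),\ \lambda_\alpha(\bm b)^{-1}w^\alpha(\bm b)\big)\in\C^{2^m}
\]
is a unit vector. The off-diagonal blocks of $\psi^\alpha\psi^{\alpha\dagger}$ have entries $v^\alpha_i\overline{w^\alpha_j}$ and $\overline{v^\alpha_i}w^\alpha_j$. These embeddings therefore express $\G_{n,d}$.

For the two consequences, note that $K_04^m\ge N$. If $d=2k$, Lemma~\ref{lem:est} gives $\kappa^2\le36k(25/32)^{2k}N\le27N$. Thus $2\kappa\le11\sqrt N\le11K_02^m$, and the first consequence follows.

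For either parity, $k\,N(n,2k)\le\frac{n+1}2N$ with $k=\lceil d/2\rceil$; for odd $d$ this uses $\binom n{d+1}=\frac{n-d}{d+1}\binom nd$. So $2\kappa^2\le36(n+1)(25/32)^dN$, which is at most $N$ when $d\ge3\log_2(n+1)+15$. For even $d\ge40$, the inequality $2\kappa^2\le N$ follows from the proof of Theorem~\ref{thm:single}. In both cases $K'=\lceil2N/4^m\rceil$ satisfies $K'2^m\ge\sqrt{2N}\ge2\kappa$. Hence $K(n,d,m)\le K'\le2K_0$, and $K'=1$ once $4^m\ge2N$.
\end{proof}

\section{Conclusion}\label{sec:concl}
In the ranges of Theorems~\ref{thm:single} and~\ref{thm:ensemble}, dimension counting is the only obstruction to expressing low-degree functions with unitary embeddings. The optimal numbers of qubits and of models are the same as they would be with mixed states. Theorem~\ref{thm:block} extends this, up to constants, to every register size, for all even degrees and all degrees that are at least logarithmic in $n$.

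Two questions remain open. The first concerns fixed odd $d\ge3$, where \eqref{eq:count} and Theorem~\ref{thm:block} only place $q(n,d)$ between $\frac d2\log_2n-O(1)$ and $\frac{d+1}2\log_2n+O(1)$. For $d=1$ the upper value is the correct one. The second concerns efficiency. Each of our states can be prepared with $O(2^m)$ gates whose angles are computed classically \cite{mottonen}, which is $O(\sqrt N)$ gates in Theorem~\ref{thm:single}. We have no explicit optimal embedding and no bound on the number of measurements needed. Strong compression is known to force small signals \cite{brw,dm,hadfield}, and it would be useful to find the best observable norms at the optimal qubit count.

\appendices
\section{Binomial Estimates}\label{app:binom}
\begin{proof}[Proof of Lemma~\ref{lem:est}]
Put $a_i=\binom ni4^{-i}$ and $\Lambda=\Lambda(n,k)$. We use three standard facts:
\[
\frac{\binom nj}{\binom ni}=\frac{\binom{n-i}{j-i}}{\binom ji}\le\frac{\binom n{j-i}}{\binom ji},\qquad
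\binom{2i}i\ge\frac{4^i}{2\sqrt k}\quad(0\le i\le k),\qquad
\binom{2i-1}i=\frac12\binom{2i}i\quad(i\ge1).
\]
In the first sum of \eqref{eq:kappa}, the term $j=2i$ is at most $2\sqrt k\,a_i$. The term $j=2i+1$ occurs only if $i+1\le k$, and is at most $4\sqrt k\,a_{i+1}$. This sum is thus at most $4\sqrt k\,\Lambda$. In the second sum, the term $j=2i$ is at most $2\sqrt k\,a_i$ and the term $j=2i-1$ is at most $\sqrt k\,a_{i-1}$. This sum is at most $2\sqrt k\,\Lambda$, which proves the first inequality.

Let $\ell=\min\{2k,n\}\ge d$. Grouping pairs of sets by their union gives
\[
\Lambda^2=\sum_{|A|,|B|\le k}4^{-|A|-|B|}\le\sum_{|S|\le\ell}\Big(\frac14+\frac14+\frac1{16}\Big)^{|S|}=N(n,2k)\ \mathbb E\Big[\Big(\frac9{16}\Big)^{|S|}\Big],
\]
where $S$ is uniform among the subsets of $[n]$ of size at most $\ell$. The ratio $\binom nj/\binom\ell j$ is nondecreasing for $0\le j\le\ell$. Hence $|S|$ stochastically dominates a binomial variable with parameters $\ell$ and $1/2$. The expectation is therefore at most $(25/32)^\ell\le(25/32)^d$.
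\end{proof}

\section{Ensembles of Permuted QRAC Models}\label{app:qrac}
Let $n=3m$ and $d\le m$. A permuted QRAC model divides the input bits into $m$ triples. By the Pauli expansion of its state in \cite{herman}, it expresses exactly the span of those $\chi_S$ for which $S$ meets every triple at most once. The usual argument for perfect hash families \cite{fk} then determines, up to a factor $n$, how far the ensemble of \cite[Theorem 5]{herman} can be reduced without changing the embedding.

\begin{proposition}
Let $L=\binom nd\big/\big(3^d\binom md\big)$. The least number of permuted QRAC models that express $\G_{n,d}$ lies between $L$ and $\lceil nL\rceil$.
\end{proposition}
\begin{proof}
One model covers $3^d\binom md$ sets of size $d$, which gives the lower bound. With $\lceil nL\rceil$ independent uniform permutations, a given $d$-set is left uncovered with probability at most $\exp(-n)$. So some choice covers all $d$-sets, and with them all smaller sets.
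\end{proof}

At $d=n/3$ we have $L=\Theta(n^{-1/2}(9/4)^{n/3})$, which exceeds \eqref{eq:third} by a factor of order $(4/3)^{n/3}$.

\section{Degree One}\label{app:one}
\begin{proposition}
A pure-state embedding into $\C^D$ that expresses $\G_{n,1}$ has $D>n/10$. Hence $q(n,1)=\log_2n+O(1)$, whereas the counting bound is $\lceil\frac12\log_2(n+1)\rceil$.
\end{proposition}
\begin{proof}
Every parity is a product of exactly $n$ functions from $\{1,\chi_{\{1\}},\dots,\chi_{\{n\}}\}$. It is therefore a polynomial of bidegree $(n,n)$ in $(\psi,\overline\psi)$. Counting monomials gives $2^n\le\binom{n+D-1}{n}^2$. If $D\le n/10$, then
\[
\binom{n+D-1}n\le\big(\mathrm e(1+n/D)\big)^D\le(11\mathrm e)^{n/10}<2^{n/2},
\]
a contradiction. Conversely, the state $(1,\chi_{\{1\}},\dots,\chi_{\{n\}})/\sqrt{n+1}$ expresses $\G_{n,1}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{schuld} M. Schuld, R. Sweke, and J. J. Meyer. The effect of data encoding on the expressive power of variational quantum machine learning models. \emph{Phys. Rev. A}, 103:032430, 2021.
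\bibitem{herman} D. Herman, R. Raymond, M. Li, N. Robles, A. Mezzacapo, and M. Pistoia. Expressivity of variational quantum machine learning on the Boolean cube. arXiv:2204.05286, 2022.
\bibitem{yano} H. Yano, Y. Suzuki, K. M. Itoh, R. Raymond, and N. Yamamoto. Efficient discrete feature encoding for variational quantum classifier. arXiv:2005.14382, 2020.
\bibitem{jerbi} S. Jerbi, L. J. Fiderer, H. Poulsen Nautrup, J. M. K\"ubler, H. J. Briegel, and V. Dunjko. Quantum machine learning beyond kernel methods. arXiv:2110.13162, 2021.
\bibitem{hayashi} M. Hayashi, K. Iwama, H. Nishimura, R. Raymond, and S. Yamashita. (4,1)-quantum random access coding does not exist. arXiv:quant-ph/0604061, 2006.
\bibitem{iwama} K. Iwama, H. Nishimura, R. Raymond, and S. Yamashita. Unbounded-error one-way classical and quantum communication complexity. arXiv:0706.3265, 2007.
\bibitem{liabotro} O. Liab{\o}tr{\o}. Improved classical and quantum random access codes. arXiv:1607.02667, 2016.
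\bibitem{hl} M. Hochster and D. Laksov. The linear syzygies of generic forms. \emph{Comm. Algebra}, 15:227--239, 1987.
\bibitem{bdl} M. Boij, E. Dannetun, and S. Lundqvist. Independence of generic forms and the Fr\"oberg conjecture. arXiv:2605.03872, 2026.
\bibitem{bc} M. Boij and A. Conca. On Fr\"oberg--Macaulay conjectures for algebras. arXiv:1812.01100, 2018.
\bibitem{scheiderer} C. Scheiderer. Extreme points of Gram spectrahedra of binary forms. arXiv:1802.05513, 2018.
\bibitem{harris} J. Harris. \emph{Algebraic Geometry: A First Course}. Springer, 1992.
\bibitem{bcr} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{kmz} S. Kopparty, G. Moshkovitz, and J. Zuiddam. Geometric rank of tensors and subrank of matrix multiplication. In \emph{Proc. 35th Computational Complexity Conference}, 2020. Numbering as in arXiv:2002.09472.
\bibitem{clr} M. D. Choi, T. Y. Lam, and B. Reznick. Sums of squares of real polynomials. \emph{Proc. Sympos. Pure Math.}, 58(2):103--126, 1995.
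\bibitem{pataki} G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 23:339--358, 1998.
\bibitem{cpsv} L. Chua, D. Plaumann, R. Sinn, and C. Vinzant. Gram spectrahedra. arXiv:1608.00234, 2016.
\bibitem{mottonen} M. M\"ott\"onen, J. J. Vartiainen, V. Bergholm, and M. M. Salomaa. Transformation of quantum states using uniformly controlled rotations. \emph{Quantum Inf. Comput.}, 5:467--473, 2005.
\bibitem{brw} A. Ben-Aroya, O. Regev, and R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. In \emph{Proc. 49th FOCS}, 2008.
\bibitem{dm} J. F. Doriguello and A. Montanaro. Quantum random access codes for Boolean functions. arXiv:2011.06535, 2020.
\bibitem{hadfield} S. Hadfield. No free compression in quantum relaxations for optimization. arXiv:2608.25151, 2026.
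\bibitem{fk} M. L. Fredman and J. Koml\'os. On the size of separating systems and families of perfect hash functions. \emph{SIAM J. Algebraic Discrete Methods}, 5:61--68, 1984.
\end{thebibliography}
\end{document}
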